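# Exact polynomial-time recovery of random block-sparse signals with arbitrary coherent frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a signal synthesized from $k$ random blocks of a frame that has $N$ blocks of size $d$. No assumption is made on the frame. The $k$ blocks and their coefficients are drawn independently, from unknown laws whose densities are bounded by a constant relative to a known Gaussian model. We give a randomized reweighting algorithm that uses polynomially many real-arithmetic operations. With any prescribed constant probability, it recovers the signal exactly from $O(k^2d^2\log^5(2kN))$ generic measurements. It is also robust to bounded noise whenever the block $\Psi$-restricted isometry constant of that order is below one. For $d=1$, exact recovery extends to arbitrary fixed values at random positions, with a number of measurements polynomial in $k$, $\log N$ and the logarithm of the dynamic range. None of these bounds depends on the coherence or conditioning of the frame.

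**Keywords:** Block-sparse compressed sensing, Coherent frames, Average-case recovery, Restricted isometry property, Stochastic localization

## 1 Introduction

Compressed sensing [1, 2] reconstructs a signal $f\in\mathbb R^n$ from measurements

$$y=\Phi f+e,\qquad \Phi\in\mathbb R^{m\times n},\qquad \|e\|_2\le\epsilon ,$$

where $m\ll n$. Often $f$ is a combination of a few blocks of a redundant frame

$$\Psi=[\Psi[1],\dots,\Psi[N]],\qquad \Psi[a]\in\mathbb R^{n\times d}.$$

If $\Psi$ is coherent, the coefficients of $f$ may be impossible to identify. The signal itself is still determined by few measurements, and exhaustive search finds it. The difficulty is to find it efficiently.

Guarantees for the $\ell_1$-synthesis method depend on the coherence or conditioning of $\Psi$ [3, 4]. Signal-space greedy methods [5, 6] require a near-optimal projection onto the sparse signals, which is not available for general frames. Candès et al. [7] showed that the $\ell_1$-analysis method tolerates any tight frame, and Wang et al. [8] treated blocks. Luo et al. [9] then proposed the non-convex $\ell_2/\ell_q$-analysis method, together with a reweighted least squares algorithm.

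The error bounds for analysis methods involve the tail of $\Psi^Tf$, which need not be small when $f$ has a sparse synthesis representation. In fact, if no block of $\Psi^Tf$ vanishes, the analysis objective has a non-zero gradient at $f$. Exact recovery then fails for almost every $\Phi$ with $m<n$. The experiments in [9] synthesize block-sparse signals in one particular frame, taken from a Hadamard matrix. They suggest a general question: *can randomly synthesized block-sparse signals be recovered exactly and efficiently in every frame?*

Classical results for random supports assume incoherence [10, 11]. The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [12]. In our notation, they treat $d=1$, an arbitrary frame, Gaussian measurements, a random support and arbitrary coefficients. With constant probability they reach squared relative error $\xi$ from $O(k^4(\log\log\kappa_\Psi)^2\xi^{-2}\log N)$ measurements, where $\kappa_\Psi$ is a sparse condition number. This bound diverges as $\xi\to0$.

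In this paper we answer the question affirmatively, with a number of measurements that is quadratic in $kd$ up to logarithms. To our knowledge, this is the first efficient exact-recovery guarantee for synthesis-sparse signals in which the number of measurements is polynomial in $k$, $d$ and $\log N$ for every frame. Unlike [12], we do not allow the coefficients to be chosen after the whole support has been seen.

The algorithm reweights the blocks using deliberately noisy copies of $y$. Its update is a form of Eldan's stochastic localization [13, 14], and its outline resembles Clarkson's reweighting method [15]. Tracking many objects with a single intensity is familiar from multi-target filtering [16]. Adding noise to limit the dependence on a sample is familiar from adaptive data analysis [17]. What we add is a proof that such a process, with a suitable adaptive whitening, discards all but a low-dimensional part of any frame and keeps the true blocks.

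Section 2 gives the definitions and the main results. Section 3 describes the algorithm, and Section 4 concludes. The proofs are in the Appendix.

## 2 Exact and robust recovery of random block-sparse signals

Throughout, $\Psi\in\mathbb R^{n\times Nd}$ is arbitrary and need not be tight. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Definition 1** ([8]) The block $\Psi$-restricted isometry constant $\delta_s$ of $\Phi$ is the least number such that

$$(1-\delta_s)\|\Psi x\|^2\le\|\Phi\Psi x\|^2\le(1+\delta_s)\|\Psi x\|^2$$

whenever $x$ has at most $s$ non-zero blocks.

**Definition 2** A *reference law* $\nu_*$ is a law on pairs $(a,x)\in\{1,\dots,N\}\times\mathbb R^d$ under which $x$ is Gaussian conditionally on $a$. The block probabilities, means and covariances are arbitrary, and the covariances may be singular.

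**Definition 3** Let $\Lambda\ge1$. A signal is *$(k,\Lambda)$-random* relative to $\nu_*$ if

$$f=\sum_{j=1}^k\Psi[a_j]x_j ,$$

where the pairs $\omega_j=(a_j,x_j)$ are independent and $\omega_j$ has a density $g_j\le\Lambda$ with respect to $\nu_*$.

The standard example has uniform $a_j$, standard Gaussian $x_j$ and $\Lambda=1$. Listing a block several times also covers Gaussian mixtures and finite alphabets.

The algorithm is given $y,\Phi,\Psi,\nu_*,k,\Lambda,\epsilon$ and a parameter $\beta\in(0,1)$. It is not given the densities $g_j$. Put

$$L=\Big\lceil\log_2\frac{\Lambda kN}{\beta}\Big\rceil+2,\qquad R=\Big\lceil\frac{\Lambda^2k^2d^2L^5}{\beta^2}\Big\rceil .\tag{1}$$

**Theorem 1** *Let $\Psi$ be any matrix with $N$ blocks of size $d$, and let $f$ be $(k,\Lambda)$-random. Algorithm 1 uses a number of real-arithmetic operations polynomial in $m,n,N,k,d,\Lambda,1/\beta$. Its output $f^\sharp$ has the following properties.*

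*(i) Suppose $\epsilon=0$ and $m\ge R$. For Lebesgue-almost every $\Phi$, we have $f^\sharp=f$ with probability at least $1-C\beta$.*

*(ii) Suppose $\Phi$ satisfies $\delta_{2R+k}<1$. Then, with probability at least $1-C\beta$,*

$$\|f-f^\sharp\|\le C_1\epsilon,\qquad C_1=\frac{2(\Lambda k)^{1/2}d^{1/4}L}{\beta^{5/2}\sqrt{1-\delta_{2R+k}}}.\tag{2}$$

*In both parts $\Phi$ is fixed, and the probability is over $f$ and the random choices of the algorithm. The noise $e$ may depend on $f$, but not on those choices.*

For $d=1$, only the positions need to be random.

**Corollary 1** *Let $d=1$ and $\epsilon=0$. Let $x_1,\dots,x_k$ be fixed unknown numbers with $1\le|x_j|\le\kappa$, where $\kappa$ is known. Let $a_1,\dots,a_k$ be independent and uniform. Put $\Gamma=\lfloor\log_2\kappa\rfloor+1$ and $L_0=\log_2(4kN\Gamma/\beta)$. If*

$$m\ge Ck^6\Gamma^4L_0^9\beta^{-8},$$

*then for every $\Psi$ and almost every $\Phi$, Algorithm 1 with a suitable reference law recovers $f=\sum_j\Psi[a_j]x_j$ exactly, in polynomial time, with probability at least $1-C\beta$.*

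**Remark 1** Part (i) applies almost surely to a Gaussian $\Phi$ with $R$ rows. The hypothesis of part (ii) holds with high probability for a normalized Gaussian $\Phi$ with $m\ge CR(d+\log N)$ rows [18]. Approximately sparse signals are covered by treating the image of the remainder as noise.

**Remark 2** Take $\Phi=I$ and $\epsilon=0$ in the standard example. For every matrix $\Psi$, the algorithm then finds, with probability at least $1-C\beta$, an exact representation of $f$ with fewer than $R$ blocks. For worst-case signals, finding sparse representations is intractable under standard assumptions, even approximately [19, 20].

## 3 A reweighting algorithm

### 3.1 State and parameters

For $\omega=(a,x)$ write $X(\omega)=\Phi\Psi[a]x$. The algorithm maintains a finite measure $\nu$. This measure gives block $a$ a weight $w_a\ge0$ and a conditional law $\mathcal N(\mu_a,\Sigma_a)$ for $x$. To *remove* a block is to set its weight to zero. Let

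$$M_a=\Phi\Psi[a](\Sigma_a+\mu_a\mu_a^T)\Psi[a]^T\Phi^T,\qquad M(\nu)=\sum_aw_aM_a=\int XX^Td\nu .$$

With $c_0\in(0,1)$ the absolute constant of Lemma 1 below, set

$$\theta=\frac{\beta}{\Lambda kN},\qquad K=\frac{dL}{c_0},\qquad \tau=\frac{\sqrt d\,L^2}{\beta R},\qquad \sigma=\frac{\epsilon\sqrt\tau}{\beta}.$$

Let $\eta$ be the largest integer power of two that is at most $\theta^2/(16kd^2K)$.

**Algorithm 1** Noisy reweighting for block-sparse recovery

1. Set $\nu=\nu_*$ and remove all blocks of weight below $\theta$.
2. Set $W=(M(\nu)+\sigma^2I)^{-1/2}$, using the pseudo-inverse if $\sigma=0$. Set $r=\operatorname{tr}(WM(\nu)W)$. If $r<R$, go to line 5.
3. For each integer power of two $h$, let
$$\mathcal C_h=\{a:\ w_a>0,\ \ 1/8<h\|WM_aW\|_F\le1/4\},$$
and let $w(\mathcal C_h)$ be its total weight. Choose $h$ maximizing $w(\mathcal C_h)/h$. If $h$ plus the lengths of the earlier stages exceeds $\tau$, go to line 5.
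4. Perform a *stage* of length $h$, and then return to line 2. The stage keeps $W$ fixed and consists of $h/\eta$ *steps* of the following form.
   - (a) Let $\Pi$ project onto the eigenvectors of $WM(\nu)W$ with eigenvalue at most $K$. Set $B=\sqrt\eta\,\Pi W$.
   - (b) Draw a fresh $G\sim\mathcal N(0,I_m)$ and set $Y=By+G$.
   - (c) Multiply $\nu$ by the function $\exp(\langle Y,BX\rangle-\|BX\|^2/2)$.
   - (d) If the total weight exceeds 2, set $\nu=0$ (a *reset*). Remove all blocks of weight below $\theta$.
5. Let $U$ have the blocks $\sqrt{w_a}\,\Psi[a](\Sigma_a+\mu_a\mu_a^T)^{1/2}$, and set $V=\Phi U$. If $\sigma=0$, choose columns $V_T$ forming a basis of the range of $V$. If $\sigma>0$, draw the column set $T$ with probability proportional to $\sigma^{-2|T|}\det(V_T^TV_T)$. Output $f^\sharp=U_TV_T^\dagger y$.

We call the exit *regular* if line 5 is reached from line 2.

### 3.2 Running time

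We count arithmetic operations, exponentials, random draws and spectral decompositions as exact operations of polynomial cost.

Operation (c) preserves the form of $\nu$. Put $A=B\Phi\Psi[a]$ and $Q=I+A\Sigma_aA^T$. Then $w_a$ is multiplied by the ratio of the densities of $\mathcal N(A\mu_a,Q)$ and $\mathcal N(0,I)$ at $Y$, and

$$\mu_a\leftarrow\mu_a+\Sigma_aA^TQ^{-1}(Y-A\mu_a),\qquad \Sigma_a\leftarrow\Sigma_a-\Sigma_aA^TQ^{-1}A\Sigma_a .$$

In line 3, every remaining block satisfies $WM_aW\preceq I/\theta$, and this matrix has rank at most $d$. Hence

$$\|WM_aW\|_F\le\sqrt d/\theta .\tag{3}$$

It follows that $h>\theta/(8\sqrt d)\ge\eta$, so $h/\eta$ is a positive integer. There are at most $\tau/\eta$ steps in all, which is polynomial in the parameters. The set $T$ in line 5 is a determinantal point process and can be sampled in polynomial time [21].

### 3.3 Idea of the analysis

Operation (c) would be Bayes' rule if the signal had only one term. With $k$ terms, it omits the cross terms $\langle BX_j,BX_l\rangle$. Operation (a) makes these terms small for independent samples from $\nu$, whatever the frame. As long as they remain small, the true terms continue to behave like samples from $\nu$, so the argument applies again at the next step. Meanwhile the weights concentrate, and this forces the effective dimension $r$ below $R$ before the cross terms accumulate.

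## 4 Conclusion and discussion

We have shown that the coherence of a frame does not prevent efficient recovery of random synthesis-sparse signals.

- For constant $\Lambda$ and $\beta$, exact recovery is possible in every frame from $O(k^2d^2\log^5(2kN))$ generic measurements.
- A block $\Psi$-restricted isometry constant below one, at the same order, gives robustness to bounded noise.
- For $d=1$, the coefficient values may be arbitrary and fixed in advance, at a larger polynomial cost.

The quadratic dependence on $kd$ exceeds what exhaustive search needs, and we do not know whether a nearly linear number of measurements suffices in polynomial time. The constant in (2) grows with $k$. The running time is a polynomial of high degree, and we make no claim about practical performance.

## Appendix

Number the steps $t=1,\dots,\lfloor\tau/\eta\rfloor$. After the exit, put $B_t=0$ and leave $\nu$ unchanged. Let $\nu_0$ be the measure after line 1. Let $\nu_t^-$ and $\nu_t$ be the measures after operations (c) and (d) of step $t$.

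The sequence $(Y_t)$ is the *transcript*. Lines 1–4 use $y$ only through the transcript, so $B_t$ is a function of $Y_1,\dots,Y_{t-1}$. Let $\mathbb Q$ be the law of the run with $y=0$, under which the $Y_t$ are independent standard Gaussian vectors. By operation (a),

$$H_t:=B_tM(\nu_{t-1})B_t^T\preceq\eta KI .\tag{4}$$

We use two elementary bounds for a Gaussian vector $u$, not necessarily centred, with $\mathbb E\|u\|^2=s$:

$$\mathbb E\|u\|^4\le3s^2,\qquad\text{and}\qquad \mathbb E\exp\|u\|^2\le\exp(2s)\ \text{ if }s\le1/4.\tag{5}$$

Both follow by diagonalizing the covariance.

The first lemma shows that a block in $\mathcal C_h$ changes its weight appreciably during a stage, unless the projections hide it.

**Lemma 1** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $z=z_0+F\zeta$ with $\zeta\sim\mathcal N(0,I_d)$. Let $S=\mathbb Ezz^T$, and suppose $1/8<h\|S\|_F\le1/4$. For $1\le i\le h/\eta$, let $\Pi_i$ be an orthogonal projector determined by $Y_1,\dots,Y_{i-1}$. Let $\mathbb P_z$ be the model $Y_i=\sqrt\eta\,\Pi_iz+G_i$, and let $\ell$ be the density of its transcript with respect to $\mathbb Q$. Put*

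$$D=\eta\sum_i\operatorname{tr}((I-\Pi_i)S).$$

*If $\mathbb E_{\mathbb Q}D\le c_0/\sqrt d$, then $\mathbb E_{\mathbb Q}\ell^\alpha\le1-c_0(1-\alpha)$ for all $\alpha\in[1/2,1)$.*

*Proof.* Write $\Sigma=FF^T$ and $v=\mathbb E_{\mathbb Q}|\ell-1|$. We bound $v$ from below by estimating a relative entropy in two ways.

Stop just before the first step at which the partial sum defining $D$ would exceed $2^{-12}/\sqrt d$. This is a stopping time, because $\Pi_i$ is predictable. Let $s\le h$ be $\eta$ times the number of steps taken. Let $\ell_*$ be the stopped density, and put $\mathcal K=\mathbb E_{\mathbb Q}[\ell_*\log\ell_*]$. By Markov's inequality,

$$p:=\mathbb P_z(s<h)\le2^{12}c_0+v.\tag{6}$$

*Upper bound on $\mathcal K$.* Under both laws, the transcript can be simulated from the one with all $\Pi_i=I$, by replacing the components in $\ker\Pi_i$ with fresh noise. For an independent copy $z'$ of $z$, Jensen's inequality therefore gives

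$$\mathbb E_{\mathbb Q}\ell^2\le\mathbb E\exp(h\langle z,z'\rangle)=\mathbb E\exp\big(h\langle z,z_0\rangle+h^2z^T\Sigma z/2\big).$$

We have $\mathbb E\exp(2h\langle z,z_0\rangle)\le\exp(5/8)$. By (5), also $\mathbb E\exp(h^2z^T\Sigma z)\le\exp(1/8)$. Cauchy–Schwarz gives $\mathbb E_{\mathbb Q}\ell^2\le2$. Since $x\log x\le x\sqrt{|x-1|}$ and $\ell_*$ is a conditional expectation of $\ell$,

$$\mathcal K\le\sqrt{2v}.\tag{7}$$

*Lower bound on $\mathcal K$.* Expectations in this part are under $\mathbb P_z$. Let $J=\eta\sum\Pi_i$, summed over the steps taken. Then $J\preceq sI$ and $\operatorname{tr}((sI-J)S)\le2^{-12}/\sqrt d$.

Given the stopped transcript, $\zeta$ is Gaussian with covariance $(I+F^TJF)^{-1}$ and some mean $\bar\zeta$. Bayes' formula expresses $\log\ell_*$ as

$$\sum_i\sqrt\eta\,\langle Y_i,\Pi_iz\rangle-\tfrac12z^TJz$$

plus the logarithm of the prior density of $\zeta$, minus the logarithm of its posterior density. Taking expectations,

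$$2\mathcal K=\mathbb E\big[z^TJz-\log\det(I+F^TJF)\big].\tag{8}$$

The conditional second moment of $z$ is at most $(2+\|\bar\zeta\|^2)S$. Moreover,

$$\mathbb E\|\bar\zeta\|^2=d-\mathbb E\operatorname{tr}(I+F^TJF)^{-1}\le h\operatorname{tr}\Sigma\le\sqrt d/4 .$$

Hence $\mathbb E\,z^T(sI-J)z\le3\cdot2^{-12}$.

Next, $\operatorname{Var}\|z\|^2\le2\|S\|_F^2$, so Cauchy–Schwarz gives

$$\mathbb E\big[s(\|z\|^2-\operatorname{tr}S)\big]=\mathbb E\big[(s-h)(\|z\|^2-\operatorname{tr}S)\big]\ge-\sqrt p/2 .$$

Finally, $\log\det(I+F^TJF)\le\log\det(I+s\Sigma)$. The function $\psi(s)=s\operatorname{tr}S-\log\det(I+s\Sigma)$ is non-negative. Using $x-\log(1+x)\ge x^2/4$ on $[0,1]$, and $h\|z_0\|^2+h\|\Sigma\|_F>1/8$, we get

$$\psi(h)\ge h\|z_0\|^2+h^2\|\Sigma\|_F^2/4\ge1/512 .$$

Inserting these three estimates in (8) and using (7),

$$2\sqrt{2v}\ge(1-p)/512-\sqrt p/2-3\cdot2^{-12}.$$

By (6), there is an absolute $c_1>0$ such that $v\ge c_1$ whenever $c_0$ is small enough.

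For $\alpha\ge1/2$, the weighted arithmetic–geometric mean inequality gives $x^\alpha\le(2\alpha-1)x+2(1-\alpha)\sqrt x$. Therefore

$$1-\mathbb E_{\mathbb Q}\ell^\alpha\ge(1-\alpha)\,\mathbb E_{\mathbb Q}(\sqrt\ell-1)^2\ge(1-\alpha)v^2/4 .$$

Taking also $c_0\le c_1^2/4$ completes the proof. ∎

**Lemma 2** *Whenever line 3 is reached, $hr\le\sqrt d\,L\,w(\mathcal C_h)/2$. Moreover, summing over the stages performed,*

$$\mathbb E_{\mathbb Q}\sum hr\lesssim\sqrt d\,L^2.\tag{9}$$

*Proof.* Put $S_a=WM_aW$. These matrices have rank at most $d$, so $\sum_aw_a\|S_a\|_F\ge r/\sqrt d$. The total weight is at most 2. Thus the blocks with $\|S_a\|_F\le r/(4\sqrt d)$ contribute at most $r/(2\sqrt d)$ to this sum. By (3) and $r\ge R\ge4d$, the other blocks occupy at most $L$ classes. One of these classes satisfies $w(\mathcal C_h)/(4h)\ge r/(2\sqrt d\,L)$. This proves the first claim.

Now condition on the start of a stage, and let $w_a$ and $S_a$ refer to that time. Under $\mathbb Q$ the multiplier in (c) has mean one, and (d) only removes mass. Hence, for every step $t$ of the stage,

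$$\mathbb E_{\mathbb Q}\operatorname{tr}(WM(\nu_{t-1})W)\le r.\tag{10}$$

In particular, $\mathbb E_{\mathbb Q}\operatorname{rank}(I-\Pi_t)\le r/K$. Let $D_a$ be the quantity in Lemma 1 for $z=WX$, with $X$ drawn from the conditional law of block $a$. Since $\sum_aw_aS_a\preceq I$,

$$\sum_aw_a\mathbb E_{\mathbb Q}D_a\le\frac{hr}{K}\le\frac{c_0}{2\sqrt d}\,w(\mathcal C_h).$$

So Lemma 1 applies to blocks carrying at least half of the weight of $\mathcal C_h$.

At the end of the stage, block $a$ has weight $w_a\ell_a$ or zero, where $\ell_a$ is the density in Lemma 1. Take $\alpha=1-1/L$ and consider $\Theta=\sum_aw_a^\alpha$. Every block satisfies $\mathbb E_{\mathbb Q}\ell_a^\alpha\le1$ and $w_a^\alpha\ge w_a/2$. Thus the stage decreases $\Theta$ by at least $c_0w(\mathcal C_h)/(4L)$ in conditional expectation.

Initially $\Theta\le N^{1/L}\le2$, and always $\Theta\ge0$. Hence $\mathbb E_{\mathbb Q}\sum w(\mathcal C_h)\le8L/c_0$. Together with the first claim, this gives (9). ∎

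**Lemma 3** *Let $0\le g\le\lambda$ be a fixed function of $\omega$, and put $\Delta_t=\int g\,d\nu_t^--\int g\,d\nu_{t-1}$. Under $\mathbb Q$, conditionally on the past, $\Delta_t$ has mean zero and*

$$\|\Delta_t\|_{L^p}^2\le5\lambda^2p\eta K\qquad(2\le p\le4k).$$

*Proof.* Put $u=B_tX$ and $\nu=\nu_{t-1}$. The Ornstein–Uhlenbeck operator with parameter $\rho$ maps $\exp(\langle Y,u\rangle-\|u\|^2/2)$ to the same function with $\rho u$ in place of $u$. By Nelson's theorem [22], it is a contraction from $L^2$ to $L^p$ for $\rho=(p-1)^{-1/2}$. Consequently,

$$\|\Delta_t\|_{L^p}^2\le\iint\big(\exp((p-1)\langle u,u'\rangle)-1\big)\,gg'\,d\nu\,d\nu ,$$

where primes denote the second variable.

Apply $\exp(x)-1\le x+x^2\exp(|x|)/2$. By (4), the linear term contributes at most $p\|\int ug\,d\nu\|^2\le2\lambda^2p\eta K$.

Again by (4), each remaining block has $\mathbb E\|u\|^2\le b:=\eta dK/\theta$ under its conditional law. The choice of $\eta$ gives $pb\le1/4$ and $pb^2\le\eta K/4$. By (5) and Cauchy–Schwarz, $\mathbb E[\|u\|^2\exp(p\|u\|^2/2)]\le\sqrt6\,b$. Since $|\langle u,u'\rangle|\le(\|u\|^2+\|u'\|^2)/2$, the quadratic term contributes at most $12\lambda^2p^2b^2\le3\lambda^2p\eta K$. ∎

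**Lemma 4** *Fix two inputs $y,y'$. Let $\mathcal A$ be a set of transcripts on which $\sum_t\|B_t(y-y')\|^2\le\beta^2$. Then the probabilities of $\mathcal A$ under the two inputs differ by at most $\beta$.*

*Proof.* Stop just before this sum would exceed $\beta^2$. By the chain rule, the relative entropy between the two stopped transcripts is at most $\beta^2/2$. The stopped transcript determines whether $\mathcal A$ occurs, so Pinsker's inequality applies. ∎

**Proof of Theorem 1.** The running time was established in Section 3.2. Put $X_j=X(\omega_j)$ and $y_0=\Phi f=\sum_jX_j$. Let $\mathbb P$ be the joint law of the $\omega_j$ and the run on the input $y_0$, with the prescribed value of $\sigma$.

*Step 1: change of measure.* Define

$$\gamma_t=\sum_{j<l}\langle B_tX_j,B_tX_l\rangle .$$

Expanding $\|B_sy_0\|^2$ shows that, up to time $t$, the density of $\mathbb P$ with respect to $\nu_*^{\otimes k}\otimes\mathbb Q$ is

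$$\exp\Big(-\sum_{s\le t}\gamma_s\Big)\prod_{j=1}^k\Big[g_j(\omega_j)\prod_{s\le t}\exp\big(\langle Y_s,B_sX_j\rangle-\|B_sX_j\|^2/2\big)\Big].\tag{11}$$

Let $\bar g=k^{-1}\sum_jg_j$ and $Z_t=\int\bar g\,d\nu_t^-$. Define three events.

- $\mathcal H_t$: $Z_s\le1+1/k$ for all $1\le s\le t$.
- $\mathcal G_t$: $\mathcal H_t$ holds, $\sum_{s\le t}|\gamma_s|\le1$, and every $a_j$ has positive weight in $\nu_t$.
- $\mathcal G_t^-$: $\mathcal G_{t-1}$ holds and $\sum_{s\le t}|\gamma_s|\le1$.

Put $\pi_t=\bigotimes_j(g_j\nu_t)$ and $\pi_t^-=\bigotimes_j(g_j\nu_t^-)$. On blocks that have not been removed, the bracket in (11) is the density of $g_j\nu_t$. Hence every non-negative function $F$ of $\omega_1,\dots,\omega_k,Y_1,\dots,Y_t$ satisfies

$$\mathbb E_{\mathbb P}[F1_{\mathcal G_t}]\le3\,\mathbb E_{\mathbb Q}\Big[1_{\mathcal H_t}\int F\,d\pi_t\Big],\qquad
\mathbb E_{\mathbb P}[F1_{\mathcal G_t^-}]\le3\,\mathbb E_{\mathbb Q}\Big[1_{\mathcal H_{t-1}}\int F\,d\pi_t^-\Big].\tag{12}$$

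On $\mathcal H_t$, the masses of the $k$ factors of $\pi_t$ sum to at most $k+1$, and the same holds for $\pi_t^-$. By the arithmetic–geometric mean inequality, any product of at least $k-4$ of these masses is at most $\exp(5)$. We use this bound without further comment.

*Step 2: the cross terms.* Work on $\mathcal H_{t-1}$, and let $\bar u_j=\int B_tX\,g_j\,d\nu_{t-1}$. The second moment of $B_tX$ under $g_j\nu_{t-1}$ is at most $\Lambda H_t$. By Cauchy–Schwarz,

$$\sum_j\|\bar u_j\|\le k\sqrt{2\Lambda\|H_t\|}.$$

Expand $\gamma_t^2$ as a sum over two pairs of indices and integrate with respect to $\pi_{t-1}$. Up to the masses of the other factors:

- two equal pairs contribute at most $\Lambda^2\|H_t\|_F^2$;
- pairs $\{j,l\},\{j,l'\}$ with one common index contribute at most $\Lambda\|H_t\|\,\|\bar u_l\|\,\|\bar u_{l'}\|$;
- two disjoint pairs contribute at most the product of the four norms $\|\bar u_j\|$.

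It follows that

$$\int|\gamma_t|\,d\pi_{t-1}\lesssim\Lambda\big(k\|H_t\|_F+k^2\|H_t\|\big).$$

By (4), $\|H_t\|_F^2\le\eta K\operatorname{tr}H_t$. By (10), the expectation of $\|H_t\|_F$ given the start of its stage is therefore at most $\eta\sqrt{Kr}$. Every stage has $r\ge R$. Using (12), (9) and (1), we obtain

$$\sum_t\mathbb E_{\mathbb P}\big[|\gamma_t|1_{\mathcal G_{t-1}}\big]\lesssim\Lambda\Big(k\sqrt{\frac KR}+\frac{k^2K}{R}\Big)\sqrt d\,L^2\lesssim\beta.\tag{13}$$

*Step 3: the true blocks survive.* The event $\mathcal G_0$ fails with probability at most $k\Lambda N\theta=\beta$. There are four ways in which $\mathcal G_t$ can fail for the first time at some $t\ge1$. In bounding them we use $\Lambda^2k^2K\tau\lesssim\beta$, which follows from (1).

(a) *The sum of the $|\gamma_s|$ exceeds one.* By (13) and Markov's inequality, this has probability $\lesssim\beta$.

(b) *$\mathcal G_t^-$ holds but $\mathcal H_t$ fails.* By (12) and the arithmetic–geometric mean inequality, the probability is at most

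$$3\sum_t\mathbb E_{\mathbb Q}\big[Z_t^k\,1_{\mathcal H_{t-1}\setminus\mathcal H_t}\big].\tag{14}$$

Apply Lemma 3 with $g=\bar g$. We have $Z_t\le1+\sum_{s\le t}\Delta_s$. By Doob's inequality, the $\mathbb Q$-probability that some $\mathcal H_t$ fails is $\lesssim\Lambda^2k^2K\tau$.

On $\mathcal H_{t-1}$ we have $Z_t\le1+1/k+\Delta_t$. Where $\Delta_t\le1/k$, this gives $Z_t^k\le\exp(2)$, so that part of (14) is $\lesssim\beta$.

For the remaining part, condition on a past in $\mathcal H_{t-1}$. Lemma 3 gives $\|\Delta_t\|_{L^{2k}}\le\Lambda\theta\le1/k$, and hence $\|Z_t\|_{L^{2k}}^k\le\exp(2)$. By Cauchy–Schwarz and Markov's inequality,

$$\mathbb E_{\mathbb Q}\big[Z_t^k1_{\{\Delta_t>1/k\}}\big]\lesssim k^2\|\Delta_t\|_{L^4}^2\lesssim\Lambda^2k^2\eta K .$$

Summing over at most $\tau/\eta$ steps again gives $\lesssim\beta$.

(c) *$\mathcal G_t^-\cap\mathcal H_t$ holds and a reset occurs.* By (12), the probability is at most a constant times the $\mathbb Q$-probability of a reset. Lemma 3 with $g=1$ and Doob's inequality bound the latter by $10K\tau\lesssim\beta$.

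(d) *$\mathcal G_t^-\cap\mathcal H_t$ holds and some $a_j$ is removed for having weight below $\theta$.* The weight removed in this way during the whole run is at most $N\theta$. By (12), the probability is $\lesssim k\Lambda N\theta=\beta$.

Thus the final event $\mathcal G=\mathcal G_{\lfloor\tau/\eta\rfloor}$ satisfies $\mathbb P(\mathcal G)\ge1-C\beta$.

*Step 4: the exit is regular.* Suppose the algorithm exits from line 3. Then the sum of $hr$ over the stages performed and the rejected stage exceeds $R\tau=\sqrt d\,L^2/\beta$. By Lemma 2, the rejected stage contributes at most $\sqrt d\,L$. By (9) and Markov's inequality, such an exit has $\mathbb Q$-probability $\lesssim\beta$. By (12), its intersection with $\mathcal G$ has $\mathbb P$-probability $\lesssim\beta$.

At a regular exit, $WM(\nu)W\preceq I$, and its trace is less than $R$. Let $\pi$ be the final product measure. On the final event $\mathcal H_t$, the moment bounds of Step 2 give

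$$\int\|Wy_0\|^2d\pi\lesssim\Lambda kR+\Lambda k^2\lesssim\Lambda kR .$$

We apply (12) and Markov's inequality once more. With $\mathbb P$-probability at least $1-C\beta$,

$$\text{the exit is regular,}\qquad\text{every }a_j\text{ survives,}\qquad\|Wy_0\|^2\le\Lambda kR/\beta.\tag{15}$$

*Step 5: noiseless data.* Let $\epsilon=0$, so that $\sigma=0$ and $r=\operatorname{rank}M(\nu)$. Let $E_a$ be the linear span of the support of $\Psi[a]x$ under the reference law of block $a$. Operation (c) does not change supports. Hence $U$ has range $E=\sum_{w_a>0}E_a$, and $VV^T=M(\nu)$.

On the event (15), almost surely $f\in E$ and $\dim\Phi E=r<R$. Thus $|T|<R$, $f^\sharp\in E$ and $\Phi f^\sharp=y$.

There are only finitely many possible subspaces $E$. For almost every $\Phi$, each of them satisfies $\dim\Phi E=\min(m,\dim E)$. If $m\ge R$, then $\dim\Phi E<R$ forces $\Phi$ to be injective on $E$. Hence $f^\sharp=f$, which proves (i).

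The difference $f-f^\sharp$ uses at most $R+k$ blocks and lies in $\ker\Phi$. This proves (ii) when $\epsilon=0$.

*Step 6: noisy data.* Let $\epsilon>0$. Since $\|B_t\|\le\sqrt\eta/\sigma$, every transcript satisfies

$$\sum_t\|B_te\|^2\le\tau\epsilon^2/\sigma^2=\beta^2 .$$

Apply Lemma 4 conditionally on the $\omega_j$ and $e$. It shows that (15) holds with probability at least $1-C\beta$ for the actual input $y=y_0+e$ as well.

We use two known identities for the random set $T$ [23], and include their derivation. Write $M=VV^T$. The Cauchy–Binet formula gives

$$\det\big(I+s\sigma^{-2}M+s'y_0y_0^T\big)=\sum_Ts^{|T|}\sigma^{-2|T|}\det(V_T^TV_T)\Big(1+s'\operatorname{dist}(y_0,\operatorname{range}V_T)^2\Big).$$

Setting $s'=0$ shows that $|T|$ is distributed as a sum of independent Bernoulli variables with total mean $r$. Differentiating in $s'$ at $s=1$ shows that

$$\mathbb E\operatorname{dist}(y_0,\operatorname{range}V_T)^2=y_0^T(I+\sigma^{-2}M)^{-1}y_0=\sigma^2\|Wy_0\|^2 .$$

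Condition on (15). By the inequalities of Chebyshev and Markov, with probability at least $1-1/R-\beta$ we have $|T|\le2R$ and

$$\operatorname{dist}(y_0,\operatorname{range}V_T)\le\frac{\sigma\sqrt{\Lambda kR}}{\beta}=(\Lambda k)^{1/2}d^{1/4}L\,\beta^{-5/2}\epsilon .$$

The vector $\Phi f^\sharp$ is the orthogonal projection of $y$ onto the range of $V_T$. Hence $\|\Phi(f-f^\sharp)\|$ is at most this distance plus $\epsilon$. Each column of $U$ lies in the range of one block, so $f-f^\sharp$ uses at most $2R+k$ blocks. Definition 1 now yields (2). ∎

**Proof of Corollary 1.** List each column of $\Psi$ $\Gamma$ times. Let $\nu_*$ be uniform on the $N\Gamma$ copies, and give the $i$th copy of each column the coefficient law $\mathcal N(0,4^i)$, for $1\le i\le\Gamma$. Assign term $j$ to the copy of $a_j$ with $2^{i-1}\le|x_j|<2^i$.

For the analysis only, put

$$\rho=\frac{\beta^3}{k^2\Gamma L_0^2},\qquad x_j'=(1+\rho\xi_j)x_j ,$$

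where the $\xi_j$ are independent and uniform on $[-1,1]$. The density of $x_j'$ is at most $2^{-i}/\rho$. On its support, the density of $\mathcal N(0,4^i)$ is at least an absolute constant times $2^{-i}$. So $f'=\sum_j\Psi[a_j]x_j'$ is $(k,\Lambda)$-random with $\Lambda=C\Gamma/\rho$.

Run Algorithm 1 with this $\Lambda$. Then $L\lesssim L_0$ and $R\lesssim k^6\Gamma^4L_0^9\beta^{-8}$, so $m\ge R$.

First consider the run on $y'=\Phi f'$, and write $X_j'=\Phi\Psi[a_j]x_j'$. We have

$$\|B_t(y-y')\|^2\le4\rho^2k\sum_j\|B_tX_j'\|^2 .$$

By (12), (10) and (9),

$$\sum_t\mathbb E_{\mathbb P}\big[\|B_t(y-y')\|^21_{\mathcal G_{t-1}}\big]\lesssim\rho^2k^2\Lambda\,\mathbb E_{\mathbb Q}\sum_t\operatorname{tr}H_t\lesssim\rho^2k^2\Lambda L^2\lesssim\beta^3 .$$

Combine Markov's inequality with Steps 3 and 4. With probability at least $1-C\beta$, the exit is regular, all the true columns survive, and $\sum_t\|B_t(y-y')\|^2\le\beta^2$.

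By Lemma 4, applied conditionally on the $a_j$ and $\xi_j$, the same event has probability at least $1-C\beta$ for the actual input $y$. On that event $f\in E$ and $\dim\Phi E<R$, so Step 5 gives $f^\sharp=f$. ∎
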